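\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\altild}{\widetilde{\alpha}}
\newcommand{\vt}{\vartheta}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\stmt}[2]{\medskip\noindent\textbf{#1} {\itshape #2}\medskip}
\newcommand{\pf}{\noindent\textit{Proof.} }
\date{}

\begin{document}

\begin{center}
\textbf{\large Sequential Tests with Power Exactly Free of Nuisance Parameters
and Bounded Excess over Wald's Information Bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small
\noindent\textbf{Abstract:} Let $u$ be a smooth function of the parameter of a multiparameter exponential family, with nonzero gradient on $\{u=u_0\}$. We consider testing $u\le u_0$ against $u\ge u_0+2\delta$ at fixed Type~I and Type~II error probabilities. For every compact parameter set $K$ and all small $\delta$, we construct a randomized, fully sequential test with two properties. Its power function depends only on $u$ throughout the interior of the natural parameter space, and gives the prescribed error probabilities exactly. At every point of $K$ on the boundary of either hypothesis, its expected sample size, which has order $\delta^{-2}$, exceeds Wald's lower bound by at most a constant independent of $\delta$. Thus the exactness of Stein's two-stage test can be combined, up to a bounded number of observations, with the optimality of the sequential probability ratio test. In Stein's problem the bounded excess cannot be reduced to $o(1)$.

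\bigskip

\noindent\textbf{Keywords.} Bernoulli factory; Internal pilot; Kullback-Leibler information; Nuisance parameter; Overshoot; Stein's two-stage test; Wald-Wolfowitz theorem

\noindent\textbf{Subject Classifications.} 62L10; 62F03; 62F05
}

\section{\large INTRODUCTION}

The number of patients that a clinical trial needs usually depends on nuisance parameters, such as a variance or a control response rate, that are poorly known when the trial is planned. Dantzig (1940) showed that no fixed sample size test of a normal mean has a nonconstant power function that is free of the variance. Stein (1945) obtained such a power function by sampling in two stages, and his idea underlies the internal pilot designs of Wittes and Brittain (1990) and their successors. Stein's argument relies on the independence of the normal sample mean and variance. Moreover, his test imitates a fixed sample size test, and so forgoes the savings from early stopping.

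Extending work of Lorden (1983), Bartroff and Lai (2008) treated hypotheses $u(\theta)\le u_0$ in a general multiparameter exponential family by three-stage generalized likelihood ratio tests. These are efficient up to a factor $1+o(1)$ as the error probabilities tend to zero. Their thresholds are computed by normal approximation or by simulation at estimated parameters, and their operating characteristics depend on the nuisance parameters. In the two-arm example in Table~3 of that paper, the power at a difference of $.2$ moves from 76.0\% to 81.1\% as the control rate moves from $.4$ to $.6$.

Two questions arise at the fixed error probabilities used in practice. Is Stein's exact guarantee available in every exponential family? If so, how many observations does it cost? The benchmark for the second question is Wald's (1947) lower bound. If a test of $H_0:u(\theta)\le u_0$ against $H_1:u(\theta)\ge u_1$ has sample size $T$ and error probabilities at most $\alpha$ and $\altild$, where $\alpha+\altild<1$, then
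\begin{equation}\label{eq:bound}
E_\theta T\ge\frac{\kl(\alpha,1-\altild)}{I_1(\theta)}\ \text{ if }u(\theta)=u_0,\qquad
E_\theta T\ge\frac{\kl(1-\altild,\alpha)}{I_0(\theta)}\ \text{ if }u(\theta)=u_1.
\end{equation}
Here $I_j(\theta)=\inf_{\lambda:u(\lambda)=u_j}I(\theta,\lambda)$, $I$ is the Kullback-Leibler information number, and $\kl(p,q)$ is this number for two Bernoulli distributions. For simple hypotheses the sequential probability ratio test (SPRT) minimizes both expected sample sizes (Wald and Wolfowitz, 1948). With nuisance parameters, \eqref{eq:bound} is a continuum of bounds, each calling for a different SPRT.

The closest earlier results address parts of these questions. Bartlett (1946) and Cox (1963) inserted maximum likelihood estimates in the SPRT, obtaining the nominal error probabilities in the limit. Baker (1950) and Hall (1962) gave sequential analogs of Stein's test for a normal mean. Siegmund (1979) derived corrected diffusion approximations for one-parameter families, and Kumon et al.\ (2014) studied higher-order power expansions of sequential tests in curved exponential families. For fixed-width confidence intervals for a normal mean, Simons (1968) showed that not knowing the variance costs a bounded number of observations, and Woodroofe (1986) studied the best constant. We know of no corresponding result for optimally stopped tests in general exponential families.

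We answer both questions when $u$ is smooth with $\nabla u\ne0$ on the null boundary, $\alpha$ and $\altild$ are fixed, and $u_1-u_0=2\delta$ is small. Theorem~4.1 gives a randomized, fully sequential test whose power function is \emph{exactly} a function of $u(\theta)$ on the whole interior of the natural parameter space. On any prescribed compact set, it attains both bounds in \eqref{eq:bound}, which have order $\delta^{-2}$, to within $O(1)$. On that set it is also optimal to within $O(1)$ throughout the indifference zone, among all tests with the same power function. Theorem~4.3 shows that $O(1)$ cannot be improved to $o(1)$ in Stein's problem.

The test is described in Section~2 and illustrated in Section~3. We start from a statistic of the Bartlett-Cox type and make three adjustments, for curvature, skewness and overshoot. They bring the entire power function within $O(\delta^2)$ of its Brownian limit. The overshoot adjustment needs no renewal theory and applies equally to lattice data; Fischer and Ramdas (2024) give a different way of using the predictive law of the overshoot. The remaining error is removed by a supplementary stage that is entered with probability $O(\delta^2)$ and uses $O(\delta^{-2})$ observations on average. This stage is a Bernoulli factory in the sense of Keane and O'Brien (1994) and Nacu and Peres (2005), and we borrow from that literature the idea of successively correcting a residual. Li and Liu (2026) study the related question of which experiments sequential sampling can reproduce. Proofs are given in Section~4, and Section~5 discusses the scope of the results.

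\section{\large AN ADJUSTED SCORE TEST AND ITS EXACT VERSION}

\subsection{The Testing Problem and Its Brownian Benchmark}

Let $X_1,X_2,\ldots$ be independent $d$-dimensional vectors with density $f_\theta(X)=\exp\{\theta'X-\psi(\theta)\}$. The parameter ranges over the interior $\Theta$ of the natural parameter space. Write $\mu(\theta)=\nabla\psi(\theta)$, and assume that $V(\theta)=\nabla^2\psi(\theta)$ is positive definite. Then $I(\theta,\lambda)=\psi(\lambda)-\psi(\theta)-(\lambda-\theta)'\mu(\theta)$. Let $S_n=X_1+\cdots+X_n$, and let $\widehat\theta_n=\mu^{-1}(S_n/n)$ when this exists.

A test may use independent random numbers and must stop almost surely under every $\theta$. Wald's inequality, from which \eqref{eq:bound} follows, states that its sample size $T$ satisfies
\begin{equation}\label{eq:wald}
I(\theta,\lambda)E_\theta T\ge\kl(P_\theta\{\text{Reject }H_0\},P_\lambda\{\text{Reject }H_0\}).
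\end{equation}

Let $u\in C^\infty(\Theta)$ satisfy $\nabla u\ne0$ on $\{u=u_0\}$. Fix $\alpha,\altild>0$ with $\alpha+\altild<1$, and put
\[
u_1=u_0+2\delta,\qquad u_*=u_0+\delta,\qquad x(\theta)=\{u(\theta)-u_*\}/\delta.
\]
The hypotheses become $x\le-1$ and $x\ge1$. For a Brownian motion $Y(t)$ with drift $x$, the SPRT stops at the exit time $\tau$ from $(a,b)$, where
\[
a=\tfrac12\log\{\altild/(1-\alpha)\}<0<b=\tfrac12\log\{(1-\altild)/\alpha\}.
\]
Its power function is
\begin{equation}\label{eq:pi}
\pi(x)=\phi_x(0),\qquad\text{where}\quad\phi_x(y)=\frac{e^{-2xy}-e^{-2xa}}{e^{-2xb}-e^{-2xa}},
\end{equation}
with $\phi_0$ defined by continuity. Thus $\pi(-1)=\alpha$ and $\pi(1)=1-\altild$.

For $B\in\{a,b\}$, let $p_B(t)\,dt=P\{\tau\in dt,\,Y(\tau)=B\}$ under zero drift, and define
\[
\beta_B(t)=2\{tp_B(t)\}'/p_B(t),\qquad k_B(x)=e^{xB}\phi_x'(B).
\]
Each derivative of $\beta_B$, including $\beta_B$ itself, is bounded by a power of $t+1/t$. Indeed, $p_B$ is positive and smooth, its reflection series is dominated by one term as $t\to0$, and its eigenfunction series is dominated by one term as $t\to\infty$. The function $\beta_B$ is chosen so that
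\begin{equation}\label{eq:cancel}
\sum_Bk_B(x)\int_0^\infty e^{-x^2t/2}\beta_B(t)p_B(t)\,dt=x^2\pi'(x).
\end{equation}
To verify this, note that $\chi=\partial\phi_x/\partial x$ vanishes at $a$ and $b$ and satisfies $\chi''/2+x\chi'=-\phi_x'$. Since $\phi_x'(Y(t))$ is a martingale under drift $x$,
\[
\pi'(x)=E_x\int_0^\tau\phi_x'(Y(t))\,dt=E_x\{\tau\phi_x'(Y(\tau))\}
=\sum_Bk_B(x)\int_0^\infty e^{-x^2t/2}\,tp_B(t)\,dt>0.
\]
Integration by parts now gives \eqref{eq:cancel}.

\subsection{Adjustments for Curvature, Skewness and Overshoot}\label{sec:base}

Given a compact set $K\subset\Theta$, choose compact sets $K=K_1\Subset K_2\Subset\cdots\Subset K_5\subset\Theta$, where $\Subset$ denotes inclusion in the interior. The asymptotic variance of the estimate of $u$ and the least favorable direction are
\[
v=(\nabla u)'V^{-1}\nabla u,\qquad\nu=V^{-1}\nabla u/v.
\]
Let $\mathcal S=\{u=u_*\}$. Since $\nu'\nabla u=1$, the implicit function theorem gives $c_0>0$ with the following property for all small $\delta$. Each $\theta\in K_5$ with $|u(\theta)-u_*|<c_0$ can be written as $\theta=\vt+s\nu(\vt)$ with $\vt\in\mathcal S$, uniquely for small $s$. The map $\Pi(\theta)=\vt$ is smooth, with derivatives bounded uniformly in $\delta$.

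Let $U=u\circ\mu^{-1}$. For $\vt\in\mathcal S$, define
\begin{align*}
Y_n(\vt)&=\delta\,\nu(\vt)'\{S_n-n\mu(\vt)\},\\
H(\vt)&=(2v)^{-1}\tr\big[\nabla^2U(\mu)\{V-\nabla u(\nabla u)'/v\}\big],\\
\gamma(\vt)&=(v/6)\nabla^3\psi[\nu,\nu,\nu]-\nu'(\nabla^2u)\nu/2,
\end{align*}
where all functions of the parameter are evaluated at $\vt$. With $\widehat\vt_n=\Pi(\widehat\theta_n)$, the statistic to be compared with the boundary $B$ is
\begin{equation}\label{eq:L}
L_n^B=Y_n(\widehat\vt_n)-\delta H(\widehat\vt_n)-\delta\gamma(\widehat\vt_n)\,\beta_B\big(n\delta^2/v(\widehat\vt_n)\big).
\end{equation}
The second term adjusts for the curvature of $\mathcal S$, and the third for skewness. Define the scaled gaps to the boundaries, and the next increments toward them, by
\[
y_n^b=\frac{b-L_n^b}{\delta},\qquad y_n^a=\frac{L_n^a-a}{\delta},\qquad
\xi_{n+1}^b=-\xi_{n+1}^a=\nu(\widehat\vt_n)'\{X_{n+1}-\mu(\widehat\vt_n)\}.
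\]

Let $\ell=|\log\delta|$, $n_0=\lceil\delta^{-2}\ell^{-3}\rceil$ and $n_1=\lceil\delta^{-2}\ell^3\rceil$. Decision $b$ means rejection of $H_0$, and decision $a$ means acceptance. The \emph{adjusted score test} applies the following rules in order at $n=n_0,n_0+1,\ldots$ until it stops.
\begin{itemize}
\item[(R1)] If $n=n_1$, or if $\widehat\theta_n$ does not exist or is outside $K_5$, stop with decision $a$.
\item[(R2)] If $|u(\widehat\theta_n)-u_*|\ge c_0$, stop, with decision $b$ if and only if $u(\widehat\theta_n)>u_*$.
\item[(R3)] Let $B$ be the boundary with the smaller gap. If $y_n^B\le0$, stop with decision $B$.
\item[(R4)] Observe $X_{n+1}$. If $y_n^B\le\ell^9$, stop with decision $B$ when $\xi_{n+1}^B\ge y_n^B$, and when $\xi_{n+1}^B<y_n^B$ do so with probability
\[
q_n=\widehat E_n(\xi_{n+1}^B-y_n^B)^+\big/\widehat E_n(y_n^B-\xi_{n+1}^B)^+.
\]
\end{itemize}
Here $\widehat E_n$ is expectation given the past when $X_{n+1}$ has parameter $\widehat\vt_n$. Since $\widehat E_n\xi_{n+1}^B=0<y_n^B$, we have $0\le q_n<1$. Rule (R4) stops short of the boundary just often enough to offset the overshoot:
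\begin{equation}\label{eq:balance}
\widehat E_n\big[\xi_{n+1}^B-y_n^B;\ \text{(R4) stops the test at }n+1\big]=0.
\end{equation}
Let $N\le n_1$ be the sample size of this test and $\widetilde\pi(\theta)$ its power function.

\subsection{A Supplementary Stage for Exact Power}\label{sec:exact}

Fix $x_0\ge1$. Let $\pi^*:\mathbf R\to(0,1)$ be smooth and nondecreasing, equal to $\pi$ on $[-x_0,x_0]$, and constant on each half-line of $\{|x|\ge x_0+1\}$. With $\kappa=C_0\delta^2$ for a large constant $C_0$, the target power function is
\[
\pi_\delta(x)=(1-\kappa)\pi(x)+\kappa\pi^*(x).
\]
It is strictly increasing and equals $\pi$ on $[-x_0,x_0]$.

The \emph{exact test} goes directly to the supplementary stage with probability $\kappa$. Otherwise it takes $n_0$ observations. If $\widehat\theta_{n_0}\in K_3$, it completes the adjusted score test, keeping these observations; if not, it goes to the supplementary stage. Let $r_B(\theta)$ be the probability that $\widehat\theta_{n_0}\in K_3$ and the adjusted score test makes decision $B$. The supplementary stage uses fresh observations to reject $H_0$ with probability
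\begin{equation}\label{eq:h}
h(\theta)=\frac{\pi_\delta(x(\theta))-(1-\kappa)r_b(\theta)}{1-(1-\kappa)\{r_a(\theta)+r_b(\theta)\}}.
\end{equation}
Section~\ref{sec:coin} shows that $0<h<1$ and gives a procedure that does this without knowledge of $\theta$.

\section{\large APPLICATIONS}

We work out \eqref{eq:L} for the two nuisance parameter problems considered by Bartroff and Lai (2008). In the two-arm cases an observation is a pair of responses, one from each arm, and optimality refers to tests that sample in pairs.

\subsection{Normal Means with Unknown Variances}

In Stein's problem the responses $Z_i$ are normal and $u$ is their mean. Then $U$ is linear, so $H=0$. The direction $\nu$ changes the mean at fixed variance, so $\gamma=0$. Hence
\[
L_n^a=L_n^b=n\delta(\overline Z_n-u_*)/\widehat\sigma_n^2,
\]
where $\widehat\sigma_n^2$ is the maximum likelihood estimate. This is half the SPRT statistic with an estimated variance. For a difference of means with unequal variances, replace $\overline Z_n$ by the difference of the sample means and $\widehat\sigma_n^2$ by the sum of the two variance estimates. In these problems only the overshoot needs adjustment.

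\subsection{Randomized Trials with Binary Responses}

Let $p$ and $q$ be the two response rates and $u=p-q$. The value $u_0$ may be a noninferiority margin. Again $H=0$, while
\[
v=p(1-p)+q(1-q),\qquad\gamma=-\frac{p(1-p)(1-2p)-q(1-q)(1-2q)}{3v^2}.
\]
The estimate $\widehat\vt_n$ is the point with $p-q=u_*$ that has the same sum of logits as $(\widehat p_n,\widehat q_n)$, and $Y_n(\widehat\vt_n)=n\delta(\widehat p_n-\widehat q_n-u_*)/v(\widehat\vt_n)$. For small $\delta$, Theorem~4.1 gives a test whose power depends only on $p-q$ on all of $(0,1)^2$.

\section{\large ASYMPTOTIC THEORY AND EXACTNESS OF THE POWER FUNCTION}

\stmt{Theorem 4.1.}{Let $u\in C^\infty(\Theta)$ satisfy $\nabla u\ne0$ on $\{u=u_0\}$. Fix $\alpha,\altild>0$ with $\alpha+\altild<1$, a number $x_0\ge1$ and a compact set $K\subset\Theta$. There are constants $C_0$, $C$ and $\delta_0>0$ such that, for $0<\delta<\delta_0$, the exact test of Section~\ref{sec:exact} exists, its sample size $N^*$ has finite mean under every $\theta\in\Theta$, and the following hold.
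\begin{itemize}
\item[(i)] $P_\theta\{\text{Reject }H_0\}=\pi_\delta(x(\theta))$ for every $\theta\in\Theta$. In particular, the error probabilities are at most $\alpha$ on $H_0$ and at most $\altild$ on $H_1$, with equality on $\{u=u_0\}$ and $\{u=u_1\}$.
\item[(ii)] For $\theta\in K$,
\begin{align*}
E_\theta N^*&\le\kl(\alpha,1-\altild)/I_1(\theta)+C\quad\text{if }u(\theta)=u_0,\\
E_\theta N^*&\le\kl(1-\altild,\alpha)/I_0(\theta)+C\quad\text{if }u(\theta)=u_1.
\end{align*}
Hence at these points $E_\theta N^*\le E_\theta T+C$ for every test with error probabilities at most $\alpha$ and $\altild$.
\item[(iii)] For $\theta\in K$ with $|x(\theta)|\le x_0$, $E_\theta N^*\le E_\theta T+C$ for every test with the power function in (i).
\end{itemize}}

Most of the work lies in the following result on the adjusted score test, in which $j$ denotes a multi-index.

\stmt{Theorem 4.2.}{Under the assumptions of Theorem~4.1, for all small $\delta$,
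\begin{equation}\label{eq:accuracy}
\big|\partial_\theta^j\{\widetilde\pi(\theta)-\pi(x(\theta))\}\big|\le C\delta^{2-|j|}\qquad(\theta\in K_4,\ 0\le|j|\le4).
\end{equation}
If $\theta\in K$ and $x=x(\theta)$ satisfies $0<|x|\le x_0$, then
\begin{equation}\label{eq:size}
E_\theta N\le\kl(\pi(x),\pi(-x))/I(\theta,\theta^-)+C,
\end{equation}
where $\theta^-$ is the point near $\theta$ with $\Pi(\theta^-)=\Pi(\theta)$ and $x(\theta^-)=-x$.}

Below, $C$, $c$ and $p$ are positive constants that may change from line to line. A quantity is \emph{negligible} if it is $O(\delta^k)$ for every $k$. If an event determined by $n_1$ observations and random numbers has negligible probability on a compact set, then the $\theta$-derivatives of its probability are negligible there too. This follows by differentiating the likelihood and using the Cauchy-Schwarz inequality.

\subsection{Local Expansions and Moment Bounds}\label{sec:local}

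In Sections \ref{sec:local} and \ref{sec:two}, probabilities are computed under a point $\vt\in\mathcal S$ within a small fixed distance of $K_4$. All bounds are uniform in $\vt$. Choose a chart $\vt(r)$ of $\mathcal S$, with $r\in\mathbf R^{d-1}$ and $\vt(0)=\vt$, whose derivatives are uniformly bounded and whose derivative $J$ at $0$ satisfies $J'VJ=I_{d-1}$. (If $d=1$, the terms involving $J$ are absent.) Put
\[
\eps=\delta/\sqrt{v(\vt)},\qquad t_n=n\eps^2,\qquad Y_n=Y_n(\vt),\qquad z_n=\eps J'\{S_n-n\mu(\vt)\},
\]
and $M_n=1+|Y_n|+|z_n|+t_n+1/t_n$. Since $\nu'VJ=0$ and $\nu'V\nu=1/v$, the steps of the random walk $(Y_n,z_n)$ have mean zero and covariance $\eps^2I_d$. Also
\begin{equation}\label{eq:decomp}
\delta\{S_n-n\mu(\vt)\}=\sqrt v\,VJz_n+vV\nu Y_n.
\end{equation}
For each coordinate $G_n$ of this walk we have the standard bounds
\begin{equation}\label{eq:standard}
E\max_{i\le n}|G_i|^{2k}\le C_kt_n^k,\qquad
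E\exp\Big(\lambda\max_{i\le n}|G_i|\Big)\le Ce^{C\lambda^2t_n}\quad(0\le\lambda\le c/\delta).
\end{equation}

Let $N'$ be the first $n\ge1$ at which one of the following occurs:
\[
|X_n|+|Y_n|+|z_n|>\ell^8;\qquad n\le n_0\text{ and }Y_n\notin(a/4,b/4);\qquad n=n_1.
\]
For $n_0\le n<N'$ we have $M_n\le C\ell^8$, and neither (R1) nor (R2) applies.

Let $\dot\nu$ be the derivative of $\nu(\vt(r))$ at $0$, and put $A=\dot\nu'VJ$ and $\omega=\sqrt v\,\dot\nu'V\nu$. Since $\nu=\nabla U(\mu)/v$, we have $A=J'V(\nabla^2U)VJ/v$, which is symmetric. The identity $JJ'+v\nu\nu'=V^{-1}$ gives $\tr A=2H(\vt)$. Differentiating the relation $\nu(\vt(r))'\,\partial\mu(\vt(r))/\partial r=0$ shows that
\[
\nu(\vt(r))'\{\mu(\vt(r))-\mu(\vt)\}=r'Ar/2+O(|r|^3).
\]
Together with \eqref{eq:decomp}, this yields
\[
Y_n(\vt(\eps w))=Y_n+\delta\{w'Az_n+w'\omega Y_n-t_nw'Aw/2\}+O\big(\delta^2M_n(1+|w|)^3\big).
\]
For $n_0\le n<N'$, Taylor expansion of $\Pi\circ\mu^{-1}$ gives $\widehat\vt_n=\vt(\eps\widehat w)$ with $\widehat w=z_n/t_n+O(\delta M_n^p)$. Subtract the last display at $\widehat w$ from the same display at $w$, and use \eqref{eq:L}. With $\zeta=z_n-t_nw$, we obtain
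\begin{equation}\label{eq:expand}
Y_n(\vt(\eps w))=L_n^B+\delta\gamma\beta_B(t_n)-\frac\delta{t_n}\Big\{\frac{\zeta'A\zeta-t_n\tr A}2+\zeta'\omega Y_n\Big\}+O(\delta^2M_n^p)
\end{equation}
for $|w|\le1$, where $\gamma=\gamma(\vt)$. The $w$-derivatives of the remainder, up to order four, obey the same bound. Taking $w=0$ at two consecutive times gives
\begin{align}
L_n^B&=Y_n+O(\delta M_n^p)&&(n_0\le n<N'),\label{eq:close}\\
y_{n+1}^B&=y_n^B-\xi_{n+1}^B+O\big(\delta(M_n+|X_{n+1}|)^p\big)&&(n_0\le n<N'-1).\label{eq:step}
\end{align}

Let $\Omega=\{N<N'\}$, and let $\Omega_B$ be the part of $\Omega$ on which the decision is $B$. By \eqref{eq:close}, $N>n_0$ on $\Omega$. On $\Omega_B$ put
\[
W=M_N+|X_N|+y_{N-1}^B.
\]

\stmt{Lemma 4.1.}{We have $P\{N\wedge N'>n\}\le Ce^{-ct_n}$, $P(\Omega^c)\le Ce^{-c\ell^3}$, and $E(W^k;\Omega)\le C_k$ for every $k$. On $\Omega_B$, $W\le C\ell^9$, and both $L_N^B-B$ and $Y_N-B$ are $O(\delta W^p)$.}

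\pf By \eqref{eq:close}, $Y_n\in(a-1,b+1)$ for $n<N\wedge N'$. By the central limit theorem, in each block of $\lceil\eps^{-2}\rceil$ steps the walk moves by more than $b-a+2$ with probability at least $c$. This gives the first bound. The second follows from the first and \eqref{eq:standard}.

On $\Omega_B$ we have $y_{N-1}^B\le\ell^9$, either by (R4) or, if (R3) stops the test, by \eqref{eq:step}. With \eqref{eq:close} and \eqref{eq:step}, this proves the last sentence of the lemma.

The exponential tail bound and \eqref{eq:standard} bound all moments of $t_N+|Y_N|+|z_N|$ on $\Omega$. Since $|Y_N|\ge c$ on $\Omega$, \eqref{eq:standard} also gives $P(\Omega,\,t_N\le t)\le C_kt^k$. Thus all moments of $M_N$ are bounded on $\Omega$.

It remains to treat $|X_N|+y_{N-1}^B$. Suppose that $n_0\le n<N\wedge N'$. For $\Omega_B\cap\{N=n+1\}$ to occur, either $\xi_{n+1}^B\ge y_n^B-1$ or the randomization in (R4) must stop the test. The increments have uniformly bounded exponential moments, so both have conditional probability at most $C\exp(-cy_n^B)$. By the Cauchy-Schwarz inequality, for a small $c_1>0$,
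\begin{equation}\label{eq:green}
E\big[(|X_N|+y_{N-1}^B)^k;\Omega_B\big]\le C_k\sum_{n\ge n_0}E\big[e^{-c_1y_n^B};\,n<N\wedge N'\big].
\end{equation}
The conditional mean of $\xi_{n+1}^B$ is $o(1)$ and its conditional variance is bounded below. We may therefore take $c_1$ small and then $R$ large so that $\exp\{c_1(\xi_{n+1}^B\wedge R)\}$ has conditional mean at least $1+2c$. Let $F_n=\min(e^{-c_1y_n^B},e^{c_1R})$ for $n<N'$, and $F_{N'}=e^{c_1R}$. For $n_0\le n<N\wedge N'$ we have $y_n^B>0$, so \eqref{eq:step} gives
\[
F_{n+1}\ge F_n\exp\{c_1(\xi_{n+1}^B\wedge R)-o(1)\}.
\]
Hence $F_{n+1}-F_n$ has conditional mean at least $ce^{-c_1y_n^B}$. Since $0\le F_n\le e^{c_1R}$, the sum in \eqref{eq:green} is bounded.\qed

\subsection{Two Estimates at the Stopping Time}\label{sec:two}

The overshoot has size $\delta$. The next lemma shows that it averages to $O(\delta^2)$ against smooth weights.

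\stmt{Lemma 4.2.}{If $|F(t,z)|+|\nabla F(t,z)|\le(1+|z|+t+1/t)^p$, then
\[
E\big[(L_N^B-B)F(t_N,z_N);\Omega_B\big]=O(\delta^2).
\]}

\pf We must show that $E[y_N^BF(t_N,z_N);\Omega_B]=O(\delta)$. Suppose first that (R3) stops the test. Since $y_{N-1}^B\le\ell^9$ and (R4) did not stop it, $\xi_N^B<y_{N-1}^B$. By \eqref{eq:step}, $-C\delta W^p\le y_N^B\le0$, so this case contributes $O(\delta)$.

For stops by (R4), put $\rho_n=f_{\widehat\vt_n}(X_{n+1})/f_\vt(X_{n+1})$. By \eqref{eq:balance}, for each $n\ge n_0$,
\[
E\big[\rho_n(\xi_{n+1}^B-y_n^B)F(t_n,z_n);\ n<N\wedge N',\ \text{(R4) gives decision $B$ at }n+1\big]=0.
\]
Sum over $n<n_1$. The part with $N'=n+1$ lies in $\Omega^c$, and is negligible by Lemma~4.1 and the Cauchy-Schwarz inequality. On $\Omega_B$, each of
\[
\rho_{N-1}-1,\qquad F(t_{N-1},z_{N-1})-F(t_N,z_N),\qquad\xi_N^B-y_{N-1}^B+y_N^B
\]
is $O(\delta W^p)$. The moment bounds of Lemma~4.1 complete the proof.\qed

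\medskip

Call a polynomial $R(t,z)$ a \emph{heat polynomial} if $(\partial_t+\frac12\Delta_z)R=0$. The second estimate says that $z_n$ is independent of the stopping rule up to an error $O(\delta)$.

\stmt{Lemma 4.3.}{Let $R$ be a heat polynomial of bounded degree with bounded coefficients. Let $g$ and its first six derivatives be bounded in absolute value by $(t+1/t)^p$. Then
\[
E\big[g(t_N)R(t_N,z_N);\Omega_B\big]=R(0,0)\int_0^\infty g(t)p_B(t)\,dt+O(\delta).
\]}

\pf For driftless Brownian motion started at $y\in[a,b]$, let
\[
\Gamma(t,y)=E\big[g(t+\tau);\,Y(\tau)=B\mid Y(0)=y\big].
\]
This function equals $g(t)$ at $y=B$, vanishes at the other endpoint, and satisfies $\partial_y^2\Gamma=-2\partial_t\Gamma$. Its $t$-derivatives of order at most six are bounded by $C(t+1/t)^p$. For $y\in[a/2,b/2]$ they are bounded by $C(1+t)^p$ down to $t=0$, because $1/\tau$ then has bounded moments. The differential equation and interpolation in $y$ give the same bounds for $\partial_t^i\partial_y^k\Gamma$ with $i,k\le3$.

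Extend $\Gamma$ beyond $[a,b]$ by its cubic Taylor polynomial in $y$ at the nearer endpoint, and put $F(t,y,z)=\Gamma(t,y)R(t,z)$. Then $F$ is $C^3$, and $(\partial_t+\frac12\Delta_{y,z})F$ vanishes for $y\in[a,b]$. For $n<N\wedge N'$, \eqref{eq:close} shows that $Y_n$ is within $C\delta M_n^p$ of $[a,b]$. Write $F_n=F(t_n,Y_n,z_n)$. By Taylor's theorem, for $n<N\wedge N'$,
\[
\big|E(F_{n+1}-F_n\mid\text{past})\big|\le C\delta^3\big[(1+t_n+|z_n|)^p+M_n^p1\{Y_n\notin(a/4,b/4)\}\big].
\]
In deriving this we used that a step from $(a/4,b/4)$ leaves $[a/2,b/2]$ with probability $O(e^{-c/\delta})$, while $1/t_{n+1}\le C\delta^{-2}$.

Now $P\{Y_n\notin(a/4,b/4)\}\le C_kt_n^k$ for every $k$, which offsets the powers of $1/t_n$ in $M_n^p$. By H\"older's inequality and Lemma~4.1, the right side has expectation at most $C\delta^3e^{-ct_n}$ on $\{n<N\wedge N'\}$. Summing over $n$ gives
\[
EF_{N\wedge N'}=\Gamma(0,0)R(0,0)+O(\delta).
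\]
The contribution of $\Omega^c$ is negligible. On $\Omega$, Lemma~4.1 gives $F_N=g(t_N)R(t_N,z_N)1_{\Omega_B}+O(\delta W^p)$.\qed

\subsection{Proof of Theorem 4.2}

\noindent\textit{Distant parameters.} Let $\theta\in K_4$ and $x(\theta)\ge\ell^2$, and fix a small $\eta>0$. The exponential supermartingale inequality shows that, with $P_\theta$-probability $1-O(e^{-c\ell^2})$,
\[
\delta|S_n-n\mu(\theta)|\le\eta(1+\ell^2n\delta^2)\quad\text{for all }n.
\]
On this event, for $n\ge n_0$, we have $\widehat\theta_n\in K_5$ and
\[
n\delta\{u(\widehat\theta_n)-u_*\}\ge\ell^2n\delta^2/2-C\eta.
\]
If $c_0$ is small and (R2) does not apply, $Y_n(\widehat\vt_n)$ equals the left side times a factor lying between two positive constants. The adjustments in \eqref{eq:L} are $o(1)$. Hence $L_n^a>a/2$ throughout, and the test rejects $H_0$ before time $n_1$. Thus $1-\widetilde\pi(\theta)$ and its derivatives are negligible, as are $1-\pi(x(\theta))$ and its derivatives. The case $x(\theta)\le-\ell^2$ is symmetric. This proves \eqref{eq:accuracy} for $|x(\theta)|\ge\ell^2$.

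\medskip
\noindent\textit{An identity for the power.} Let $\theta\in K_4$ have $|x(\theta)|\le\ell^2$, and apply Section~\ref{sec:local} with $\vt=\Pi(\theta)$. Write $\vt_w=\vt(\eps w)$. Let $\theta(x,w)=\vt_w+s\nu(\vt_w)$, where $s$ is determined by $u(\theta(x,w))=u_*+\delta x$. Then $(\delta x,\eps w)$ is a system of local coordinates whose derivatives, and those of its inverse, are uniformly bounded. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\widetilde\pi(\theta(x,w))=\pi(x)+O(\delta^2).
\end{equation}
In \eqref{eq:goal}--\eqref{eq:integrand}, a bound on a remainder is asserted for all of its $(x,w)$-derivatives of order $0$ to $4$ at the points $(x,0)$ with $|x|\le\ell^2$.

With $v$, $\nu$ and the derivatives evaluated at $\vt_w$,
\begin{align*}
G(s)&:=I(\vt_w,\vt_w+s\nu)=s^2/(2v)+\nabla^3\psi[\nu,\nu,\nu]s^3/6+O(s^4),\\
\delta x&\phantom{:}=s+\nu'(\nabla^2u)\nu\,s^2/2+O(s^3).
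\end{align*}
By the implicit function theorem, $\int_0^1G'(s-2rq)\,dq=0$ has a smooth solution $r$ near $0$, and $r=s+v\nabla^3\psi[\nu,\nu,\nu]s^2/6+O(s^3)$. Put $\rho=r/\delta$. Then $G(s-2\delta\rho)=G(s)$, and
\begin{equation}\label{eq:rho}
\rho=x+\delta\gamma x^2+O(\delta^2(1+|x|)^3),\qquad\pi(\rho)=\pi(x)+\delta\gamma x^2\pi'(x)+O(\delta^2).
\end{equation}
The second expansion uses the exponential decay of the derivatives of $\pi$.

The equation $G(s-2\delta\rho)=G(s)$ says that $\exp\{-2\rho Y_n(\vt_w)\}$ is a martingale under $\theta(x,w)$. Hence so is $\phi_\rho(Y_n(\vt_w))$, including at $x=0$, where $\phi_\rho$ is linear. Let $B$ now denote the terminal decision, so that $\phi_\rho(B)$ is the indicator of rejection. Let $Z(x,w)$ be the likelihood ratio of $\theta(x,w)$ to $\vt$ at time $N$. Since $N$ is bounded, optional stopping gives
\begin{equation}\label{eq:identity}
\widetilde\pi(\theta(x,w))=\pi(\rho)-E_\vt\big[Z(x,w)\{\phi_\rho(Y_N(\vt_w))-\phi_\rho(B)\}\big],
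\end{equation}
and we may differentiate under the expectation.

\medskip
\noindent\textit{The contribution of $\Omega^c$.} We have $Z(x,0)=\exp\{sY_N/\delta-NG(s)\}\le\exp(2\ell^2|Y_N|)$. The integrand in \eqref{eq:identity} and its derivatives at $(x,0)$ are therefore bounded by
\[
\delta^{-p}(1+|z_N|)^p\exp\{C\ell^2(1+|Y_N|)\}.
\]
Except on an event of probability $O(e^{-c\ell^8})$, $|X_n|+|Y_n|+|z_n|\le\ell^8$ for all $n\le n_1$. In that case the approximation \eqref{eq:close} holds for $n_0\le n\le n_1$, so either $N=n_0$ or $Y_N\in(a-1,b+1)$. By \eqref{eq:standard},
\[
Ee^{C\ell^2|Y_{n_0}|}\le e^{C'\ell},\qquad E\exp\Big(C\ell^2\max_{n\le n_1}|Y_n|\Big)\le e^{C'\ell^7}.
\]
Consequently $Ee^{C\ell^2|Y_N|}\le e^{C''\ell^2}$ for each fixed $C$. Since $P(\Omega^c)\le Ce^{-c\ell^3}$, H\"older's inequality shows that the contribution of $\Omega^c$ is negligible.

\medskip
\noindent\textit{The contribution of $\Omega_B$.} Taylor expansion and Lemma~4.1 give
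\begin{equation}\label{eq:Z}
\log Z(x,w)=xB-x^2t_N/2+w'z_N-|w|^2t_N/2+O\big(\delta W^p(1+|x|)^3\big).
\end{equation}
The remainder is uniformly $o(1)$, since $W\le C\ell^9$. Define the heat polynomial
\[
R_B(t,z)=(z'Az-t\tr A)/2+Bz'\omega,
\]
which vanishes at the origin. By \eqref{eq:expand} and Lemma~4.1, $Y_N(\vt_w)-B=D_B+O(\delta^2W^p)$, where
\[
D_B=(L_N^B-B)+\delta\gamma\beta_B(t_N)-\delta t_N^{-1}R_B(t_N,z_N-t_Nw)=O(\delta W^p).
\]
From \eqref{eq:pi}, $\phi_\rho'(y)=2\rho e^{-2\rho y}/(e^{-2\rho a}-e^{-2\rho b})$. Since $a<0<b$, the function $e^{xB}\phi_\rho'(y)$ and each of its derivatives in $(x,\rho,y)$ are $O(e^{-c|x|})$ when $|\rho-x|\le1$ and $|y-B|\le1/(1+|x|)$. Writing $\phi_\rho(y)-\phi_\rho(B)$ as an integral of $\phi_\rho'$, we find that the integrand in \eqref{eq:identity} equals
\begin{equation}\label{eq:integrand}
k_B(x)\,e^{-x^2t_N/2}\,e^{w'z_N-|w|^2t_N/2}\,D_B+O(\delta^2W^pe^{-c|x|}).
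\end{equation}
The remainder has expectation $O(\delta^2)$ on $\Omega_B$.

Differentiate the main term and consider the three parts of $D_B$ in turn. The constants in Lemmas 4.2 and 4.3 grow at most polynomially in $x$, and this growth is absorbed by $k_B$ and its derivatives. By Lemma~4.2, the first part contributes $O(\delta^2)$.

For the other two parts, note that if $R$ is a heat polynomial, then $e^{w'z-|w|^2t/2}R(t,z-tw)$ solves the same heat equation for every $w$, and equals $R(0,0)$ at the origin. Its $w$-derivatives of positive order at $w=0$ are thus heat polynomials that vanish at the origin. Taking $R=R_B$, Lemma~4.3 shows that the third part contributes $O(\delta^2)$. Taking $R=1$, it shows that the second part contributes
\[
\delta\gamma k_B(x)\int_0^\infty e^{-x^2t/2}\beta_B(t)p_B(t)\,dt+O(\delta^2),
\]
again with the same bound for derivatives of the remainder. By \eqref{eq:cancel}, the sum over $B$ is $\delta\gamma x^2\pi'(x)+O(\delta^2)$. In \eqref{eq:identity} this cancels the term of order $\delta$ from \eqref{eq:rho}. This proves \eqref{eq:goal} and hence \eqref{eq:accuracy}.

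\medskip
\noindent\textit{The expected sample size.} Let $\theta=\theta(x,0)\in K$ with $0<|x|\le x_0$, so that $\theta^-=\theta(-x,0)$. Put
\[
\Lambda=\log\{Z(-x,0)/Z(x,0)\},\qquad D=\Lambda+2xB.
\]
Wald's identity gives $I(\theta,\theta^-)E_\theta N=-E_\theta\Lambda$, while $\kl(\widetilde\pi(\theta),\widetilde\pi(\theta^-))=-E_\theta\log E_\theta(e^\Lambda\mid B)$. Therefore
\[
I(\theta,\theta^-)E_\theta N-\kl(\widetilde\pi(\theta),\widetilde\pi(\theta^-))
=E_\theta\{\log E_\theta(e^D\mid B)-D\}\le E_\theta(e^D-1-D).
\]
On $\Omega$, \eqref{eq:Z} and its $x$-derivative show that $Z(\pm x,0)\le C$ and $D=O(\delta|x|W^p)$. On $\Omega^c$, $Z(\pm x,0)\le e^{C|Y_N|}$ and $|D|\le C|x|(1+|Y_N|+t_N)$. Since $e^D-1-D\le D^2(1+e^D)$, the last expectation is $O(\delta^2x^2)$.

The function $\kl(p,q)/(p-q)^2$ is smooth on $(0,1)^2$. Hence \eqref{eq:accuracy}, with $|j|\le1$, gives
\[
\kl(\widetilde\pi(\theta),\widetilde\pi(\theta^-))=\kl(\pi(x),\pi(-x))+O(\delta^2x^2).
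\]
Dividing by $I(\theta,\theta^-)\ge c\delta^2x^2$ proves \eqref{eq:size}.\qed

\subsection{The Supplementary Stage and Proof of Theorem 4.1}\label{sec:coin}

We first record that for compact sets $K'\Subset K''\subset\Theta$,
\begin{equation}\label{eq:screen}
\sup_{\theta\in\Theta\setminus K''}P_\theta\{\widehat\theta_m\in K'\}\le Ce^{-cm}.
\end{equation}
Indeed, by convexity of $I(\lambda,\cdot)$ there is $c>0$ with $I(\lambda,\theta)\ge2c$ for all $\lambda\in K'$ and $\theta\notin K''$. Choose finitely many points $\lambda_i$ such that $\min_iI(\lambda,\lambda_i)\le c$ on $K'$. On $\{\widehat\theta_m\in K'\}$, the likelihood at $\theta$ is at most $e^{-cm}$ times the sum of the likelihoods at the $\lambda_i$. Integration gives \eqref{eq:screen}.

\stmt{Lemma 4.4.}{Fix $0<c_*<1/2$. Let $Q\ge1$, and let $h\in C^\infty(\Theta)$ satisfy $e^{-Q}\le h\le1-e^{-Q}$. Suppose that on $K_2$ we have $c_*\le h\le1-c_*$ and $|\partial^jh|\le Q^{|j|}$ for $1\le|j|\le4$. Then some test has power function $h$ on all of $\Theta$. Its expected sample size is finite for every $\theta$ and at most $CQ^2$ on $K_1$, where $C$ does not depend on $h$ or $Q$.}

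\pf \textit{Step 1: normal variables from coins.} Given $r>0$ and coins with unknown success probability $p$, we generate an $N(rp,1)$ variable. Toss a Poisson$(r^2/2)$ number of pairs of coins, and let $k$ be the number of double successes. Then $k$ is Poisson$(r^2p^2/2)$. By the Poisson mixture representation of the noncentral chi-square law, $R=(\chi^2_{1+2k})^{1/2}$ is distributed as $|N(rp,1)|$.

Given $R$, the sign must be negative with probability $q/(1+q)$, where $q=e^{-2rpR}$. An event of probability $q$ is that a Poisson$(2rR)$ number of coins all fail. We convert it by the logistic factory (see Huber, 2017). With probability $1/2$ return the positive sign. Otherwise return the negative sign if a fresh event of probability $q$ occurs, and start again if it does not. The expected number of coins used in all is at most $r^2+2rER\le3r^2+1$.

\textit{Step 2: exactness on a compact set.} Let $K'\Subset K''$, and suppose that $h$ satisfies on $K''$ the bounds assumed on $K_2$. Put $m(\theta)=E_\theta[X_11\{|X_1|\le R_0\}]$. For large $R_0$, the derivative of $m$ is uniformly close to $V$ on a compact convex neighborhood of $K''$, so $m$ is a diffeomorphism there. Each coordinate of $m(\theta)$ is an affine function of the success probability of a coin made from one observation. By Step~1, for any $t>0$ we can generate an $N(m(\theta),tI_d)$ vector from $O(1+1/t)$ observations on average, whatever $\theta$ is.

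Let $0\le\chi\le1$ be smooth, equal to $1$ on $m(K')$, and supported in the interior of $m(K'')$. Define $F=\frac12+\chi\cdot(h\circ m^{-1}-\frac12)$ on $\mathbf R^d$. Let $t_*=1/(C_1Q^2)$. Draw $t$ from the density $2t/t_*^2$ on $(0,t_*)$, generate $Z\sim N(m(\theta),tI_d)$, and reject with probability
\[
F(Z)-\tfrac12t\,\Delta F(Z)+\tfrac18(t_*^2-t^2)\,\Delta^2F(Z).
\]
This lies in $[0,1]$ if $C_1$ is large. (Differential operators are used for a similar purpose in the approximate reductions of Lou et al., 2024.) If $g(t)=EF(Z)$ at variance $t$, the heat equation shows that the rejection probability is
\[
\int_0^{t_*}\frac{2t}{t_*^2}\Big\{g-tg'+\frac{t_*^2-t^2}2g''\Big\}dt
=-\frac1{t_*^2}\Big[(t_*^2-t^2)(g-tg')\Big]_0^{t_*}=F(m(\theta)).
\]
This power function is smooth on $\Theta$ and equals $h$ on $K'$. Since $E(1/t)=2/t_*$, the expected sample size is $O(Q^2)$ under every $\theta$.

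\textit{Step 3: exactness on $\Theta$.} Choose compact sets $\mathcal K_k\Subset\mathcal K_k'\Subset\mathcal K_k''\Subset\mathcal K_{k+1}$ that exhaust $\Theta$, with $\mathcal K_1=K_1$ and $\mathcal K_2=K_2$. Let $\mathcal R_kh$ be the power function produced by Step~2 for the pair $\mathcal K_k''\Subset\mathcal K_{k+1}$. We perform independent trials $i=1,2,\ldots$ at nondecreasing levels $k=k(i)\to\infty$, to be chosen below, with $k(1)=1$.

Trial $i$ takes $m_i=\lceil C_k(Q+i)\rceil$ observations. It passes if their maximum likelihood estimate lies in $\mathcal K_k'$ and a fair coin shows heads. Let $s_i(\theta)\le1/2$ be the probability of passing. By the law of large numbers and \eqref{eq:screen}, $C_k$ can be chosen so that
\[
s_i\ge1/4\ \text{ on }\mathcal K_k,\qquad s_i\le c_*m_i^{-4}e^{-3(Q+i)}\ \text{ off }\mathcal K_k''.
\]
Set $h_1=h$ and
\[
h_{i+1}=h_i+\frac{s_i}{1-s_i}(h_i-\mathcal R_kh_i),\qquad\text{so that}\qquad h_i=s_i\mathcal R_kh_i+(1-s_i)h_{i+1}.
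\]
At the first trial that passes, run the test with power function $\mathcal R_kh_i$ and stop.

The increment $h_{i+1}-h_i$ vanishes on $\mathcal K_k''$, and by induction it is at most $2c_*e^{-3(Q+i)}$ in absolute value elsewhere. Hence every $h_i$ stays at distance at least $e^{-Q}/2$ from $0$ and $1$ on $\Theta$, and at least $c_*/2$ on $K_2$.

Let $\|\cdot\|_k$ be the $C^4$ norm on $\mathcal K_{k+1}$, and suppose that $k(i)\le k$. The sample mean is bounded when a trial passes, so $|\partial^js_i|\le C_k'm_i^{|j|}s_i$ on $\mathcal K_{k+1}$ for $|j|\le4$. Therefore
\[
\|h_{i+1}-h_i\|_k\le C_k''e^{-3(Q+i)}(1+\|h_i\|_k),
\]
and summation gives $\|h_i-h\|_k\le C_k'''e^{-3Q}(1+\|h\|_k)$. These constants do not depend on the choice of levels.

At level $1$ the last bound is at most a constant. By Step~2, trial $i$ and the test that may follow it then cost at most $C(Q^2+i)$ observations on average. At a level $k\ge2$ they cost at most $A_ki$, where $A_k$ may depend on $h$ and $Q$ but not on the choice of levels. Let $k(i)\to\infty$ so slowly that $A_{k(i)}\le i$ whenever $k(i)\ge2$.

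For each $\theta$, all late trials pass with probability at least $1/4$. The procedure therefore stops, with finite expected sample size, and iterating the identity for $h_i$ shows that its power is $h(\theta)$. On $K_1$ its expected sample size is at most $\sum_i(3/4)^{i-1}C(Q^2+i^2)=O(Q^2)$.\qed

\medskip
\noindent\textit{Proof of Theorem 4.1.} Choose $c_*>0$ with $2c_*\le\pi^*\le1-2c_*$. Write $x=x(\theta)$, and let $s(\theta)\in[\kappa,1]$ be the denominator in \eqref{eq:h}. It is the probability of entering the supplementary stage, and
\begin{align*}
sh&=\kappa\pi^*(x)+(1-\kappa)\{\pi(x)-r_b\},\\
s(1-h)&=\kappa\{1-\pi^*(x)\}+(1-\kappa)\{1-\pi(x)-r_a\}.
\end{align*}
On $K_4$, \eqref{eq:accuracy} gives $r_b\le\widetilde\pi\le\pi(x)+C\delta^2$ and $r_a\le1-\pi(x)+C\delta^2$. Off $K_4$, $r_a$ and $r_b$ are uniformly negligible by \eqref{eq:screen}. If $C_0$ is large, it follows that $c_*\kappa\le h\le1-c_*\kappa$ on all of $\Theta$. The function $h$ is smooth because $N$ is bounded.

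On $K_2$, the probability that $\widehat\theta_{n_0}$ fails to lie in $K_3$ is negligible. Hence $s\le2\kappa$ there, and up to an error that is negligible together with its derivatives,
\[
h=\pi^*(x)+(1-\kappa)\{\pi(x)-\widetilde\pi\}/\kappa.
\]
By \eqref{eq:accuracy}, for large $C_0$ we have $c_*\le h\le1-c_*$ and $|\partial^jh|\le C\delta^{-|j|}$ on $K_2$ for $|j|\le4$. Lemma~4.4 applies with $Q=C/\delta$ and provides the supplementary stage. The resulting test has power $(1-\kappa)r_b+sh=\pi_\delta(x)$, which proves (i). Its expected sample size is finite everywhere, and on $K$,
\[
E_\theta N^*\le E_\theta N+2\kappa\cdot C\delta^{-2}\le E_\theta N+C'.
\]

Part (ii) follows from \eqref{eq:size} with $x=\mp1$, because $I(\theta,\theta^-)$ is then at least $I_1(\theta)$ or $I_0(\theta)$, respectively. For $x\ne0$, part (iii) follows from \eqref{eq:size} and \eqref{eq:wald}.

For $x=0$, let $x\to0$ along the curve $\theta(x,0)$ in \eqref{eq:size}, whose proof applies on a neighborhood of $K$. The left side is continuous because $N$ is bounded. The ratio on the right tends to the Fisher information about $x$ in a Bernoulli$(\pi(x))$ variable divided by that in one observation, both at $x=0$. This is also the limit of $\kl(\pi(0),\pi(x))/I(\theta(0,0),\theta(x,0))$, which is at most $E_{\theta(0,0)}T$ by \eqref{eq:wald}.\qed

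\subsection{The Excess Cannot Vanish in Stein's Problem}

\stmt{Theorem 4.3.}{Let the responses be normal with mean $u$ and unknown variance $\sigma^2$, and fix $\sigma_0>0$. Consider tests, indexed by $\delta$, whose error probabilities at $u_0$ and $u_1$ equal $\alpha$ and $\altild$ for every $\sigma$. Suppose that their expected sample sizes at $u_1$ are $O(\delta^{-2})$, uniformly for $\sigma$ near $\sigma_0$. Then at the point $\theta$ with mean $u_0$ and variance $\sigma_0^2$,
\[
\liminf_{\delta\to0}\big\{E_\theta T-\kl(\alpha,1-\altild)/I_1(\theta)\big\}>0.
\]}

\pf The infimum $I_1(\theta)$ is attained at variance $\sigma_1^2=\sigma_0^2+4\delta^2$, and equals $I=\log(\sigma_1/\sigma_0)$, which has order $\delta^2$. Let $E_j$ refer to $(u_j,\sigma_j^2)$, and let $\Lambda$ be the log likelihood ratio of $j=1$ to $j=0$ at time $T$. Put $D=\Lambda-2B$, where $B$ is the decision. Suppose that the excess tends to zero along a sequence of values of $\delta$. The exact error probabilities give $E_0e^D=1$, so
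\[
E_0(e^{D/2}-1)^2\le E_0(e^D-1-D)=I\,E_0T-\kl(\alpha,1-\altild)=o(\delta^2).
\]
In particular $E_0|D|\to0$.

Let $G_j=\sum_{i\le T}\{(Z_i-u_j)^2/\sigma_j^2-1\}$, where the $Z_i$ are the responses. Wald's second identity gives $E_jG_j^2=2E_jT=O(\delta^{-2})$. Perturbing the variance at mean $u_j$ gives likelihood ratios $\rho$ with $\log\rho=rG_j+O(r^2)T$ for small $r$ of either sign. The variable $\rho-1-\log\rho$ is nonnegative with mean $O(r^2)E_jT$, and $E_j(\rho-1;B=b)=0$ because the power does not depend on $\sigma$. Letting $r\to0$ gives $E_j(G_j;B=b)=0$. Thus $E_0(e^DG_1-G_0;B=b)=0$.

Direct calculation shows that $G_1=G_0-2(\Lambda+IT)$. Put $G=G_1$ if $D\ge0$, and $G=G_0$ otherwise. Then
\[
2E_0\big[(\Lambda+IT)(1\wedge e^D);B=b\big]=E_0\big[(e^D-1)G;B=b\big].
\]
By the Cauchy-Schwarz inequality, the right side is at most
\[
C\{E_0(e^{D/2}-1)^2\}^{1/2}(E_0G_0^2+E_1G_1^2)^{1/2}=o(1).
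\]
The left side is at least $4b\alpha-o(1)$, because $IT\ge0$ and $E_0|D|\to0$. This is a contradiction.\qed

\section{\large DISCUSSION}

At fixed error probabilities and small effect sizes, nuisance parameters force no substantial choice between exactness and efficiency. By Theorem~4.1, a statistician who knows the true point on the boundary of a hypothesis, and designs a valid test for that point alone, saves only a bounded number of observations over a single test whose power is free of nuisance parameters. The reason is that the SPRT is optimal. Moving its boundaries by $O(\delta)$ changes the relative excess over Wald's bound by only $O(\delta^2)$, and by \eqref{eq:cancel} such a movement suffices to remove the term of order $\delta$ from the whole power function.

The results have several limitations. The test is fully sequential and randomized, and we do not obtain a bounded excess with the three or four stages used by Bartroff and Lai (2008). The power function is exact on all of $\Theta$, but the sample size bounds hold on a compact set chosen in advance, for small $\delta$ and fixed $\alpha$ and $\altild$. We have not determined the best constant $C$ or studied the test numerically. The exact test has no maximum sample size, which by Dantzig's theorem is unavoidable in general. Its supplementary stage requires the function \eqref{eq:h} and is mainly of theoretical interest. The adjusted score test by itself is explicit and has a bounded sample size. On $K$ it has the same bounded excess, and its power function is free of nuisance parameters up to $O(\delta^2)$.

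\section*{\large REFERENCES}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Baker, A. G. (1950). Properties of some tests in sequential analysis. \textit{Biometrika} 37: 334--346.
\item Bartlett, M. S. (1946). The large-sample theory of sequential tests. \textit{Proc. Cambridge Philos. Soc.} 42: 239--244.
\item Bartroff, J. and Lai, T. L. (2008). Generalized likelihood ratio statistics and uncertainty adjustments in efficient adaptive design of clinical trials. \textit{Sequential Analysis} 27: 254--276. arXiv:1105.4667.
\item Cox, D. R. (1963). Large sample sequential tests for composite hypotheses. \textit{Sankhy\=a A} 25: 5--12.
\item Dantzig, G. B. (1940). On the non-existence of tests of ``Student's'' hypothesis having power functions independent of $\sigma$. \textit{Ann. Math. Statist.} 11: 186--192.
\item Fischer, L. and Ramdas, A. (2024). Improving the (approximate) sequential probability ratio test by avoiding overshoot. Preprint.
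\item Hall, W. J. (1962). Some sequential analogs of Stein's two-stage test. \textit{Biometrika} 49: 367--378.
\item Huber, M. (2017). Optimal linear Bernoulli factories for small mean problems. \textit{Methodol. Comput. Appl. Probab.} 19: 631--645.
\item Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. \textit{ACM Trans. Model. Comput. Simul.} 4: 213--219.
\item Kumon, M., Takemura, A. and Takeuchi, K. (2014). Conformal geometry of sequential test in multidimensional curved exponential family. arXiv:1406.7773.
\item Li, Z. and Liu, T. (2026). Ranking experiments under sequential sampling. arXiv:2608.19897.
\item Lorden, G. (1983). Asymptotic efficiency of three-stage hypothesis tests. \textit{Ann. Statist.} 11: 129--140.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\item Nacu, \c S. and Peres, Y. (2005). Fast simulation of new coins from old. \textit{Ann. Appl. Probab.} 15: 93--115.
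\item Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. \textit{Adv. Appl. Probab.} 11: 701--719.
\item Simons, G. (1968). On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. \textit{Ann. Math. Statist.} 39: 1946--1952.
\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \textit{Ann. Math. Statist.} 16: 243--258.
\item Wald, A. (1947). \textit{Sequential Analysis}. New York: Wiley.
\item Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. \textit{Ann. Math. Statist.} 19: 326--339.
\item Wittes, J. and Brittain, E. (1990). The role of internal pilot studies in increasing the efficiency of clinical trials. \textit{Statistics in Medicine} 9: 65--72.
\item Woodroofe, M. (1986). Asymptotic optimality in sequential interval estimation. \textit{Adv. Appl. Math.} 7: 70--79.
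\end{list}}

\end{document}
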